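# On the uniqueness and tractability of first best tolls with multiple user classes: a sharp elasticity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When user classes differ in their value of time (VOT), the system optimum in money units is a nonconvex problem, and marginal cost pricing can have several solutions. We locate the elasticity of demand at which this first becomes possible. To each convex travel time function and each bound $\rho$ on the ratio of VOTs we attach a critical elasticity $\varepsilon^*$, which depends neither on the network nor on the number of classes. Suppose that path flows are smooth demand functions derived from a consumer surplus, and that their elasticity, including substitution between paths, has a bound below $\varepsilon^*$. Then, on every network, economic benefit is concave after a power transformation of the flows. Marginal cost pricing has exactly one solution, and it is the global optimum. For any bound above $\varepsilon^*$, a single link can have two different first best tolls, and approximating the first best welfare gain within some constant factor is NP-hard, even with two classes and no route choice. For BPR travel times the threshold has a closed form. With power 4 it is about 52 when $\rho=2$ and 9.7 when $\rho=5$. Deterministic choice between several paths is infinitely elastic and lies outside the uniqueness result. For logit route choice we give a sufficient test of global optimality that can be applied to a computed solution.

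## 1. Introduction

A road pricing scheme is usually judged by the share of the first best welfare gain that it delivers. The analyst must therefore be able to identify the first best. With one user class this is a convex problem, and it is enough to find flows at which each link is tolled at its marginal external cost. With multiple user classes (MUC) that differ in their value of time (VOT), this condition is necessary but may not be sufficient.

The difficulty goes back to Netter (1972). Yang and Huang (2004) distinguished the system optimum in time units from the money system optimum (MSO). Yang and Huang (2005) and Engelson and Lindberg (2006) showed that the MSO objective can be nonconvex under fixed demand, and Stidham (2004) studied multiple solutions in communication networks whose users differ in their sensitivity to delay. Clark *et al.* (2009) treated elastic demand. They showed that common money tolls cannot in general support the time optimum, which leaves the MSO as the natural benchmark. They also showed that the Hessian of the money cost is indefinite on any congested link shared by two classes, and gave an example with two local optima. They concluded that the iterative calculation suggested in UK guidance (DfT, 2007) cannot be relied on to find the benchmark.

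These results leave open when the benchmark can be relied on. An indefinite Hessian does not settle the matter, since convexity depends on the choice of variables and the number of solutions does not.

In this paper we answer the question in terms of the elasticity of demand. We assume convex travel times, and smooth demands for paths that derive from a consumer surplus. This includes the model of Clark *et al.* with one path for each origin-destination (OD) pair and smooth positive demands, and it includes route choice in which paths are imperfect substitutes. Let $\rho$ bound the ratio of VOTs. For BPR travel times $t_0+\alpha v^n$ the answer is governed by

$$\varepsilon_n(\rho)=\frac{\sqrt{(\rho+n)(n\rho+1)}+(n+1)\sqrt\rho}{\sqrt{(\rho+n)(n\rho+1)}-(n+1)\sqrt\rho}. \tag{1}$$

If the elasticity has a bound below this number, then on every network the MSO is a convex problem in suitable variables and has a single stationary point (Theorem 1). For any bound above it, uniqueness can fail on one link, and the benchmark is NP-hard to approximate within some constant factor (Theorem 2). Uniqueness and tractability are thus lost at the same point. We prove this dichotomy for every smooth convex travel time function.

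Two earlier ideas are related to the method. Logarithmic changes of variable are the basis of geometric programming (Duffin *et al.*, 1967), and have been combined with curvature conditions on utility in network rate control (Lee *et al.*, 2006). They correspond to elasticity one below. Convexity of products of quadratic forms was studied by Zhao (2010) and by Lin and Sinnamon (2011), whose sharp condition for two factors is the case $n=1$, $\varepsilon=2$ of our link calculation. We are not aware of an earlier sharp uniqueness condition for first best tolls, or of a matching hardness result.

Section 2 describes the model and the critical elasticity. Section 3 proves uniqueness below it and treats logit demand. Section 4 proves non-uniqueness and hardness above it, and Section 5 concludes.

## 2. The Multiple User Class Pricing Problem

Each class has a finite set of paths for each of its OD pairs. Let $I$ be the set of all pairs (class, path). For $i\in I$, write $f_i$ for the flow and $\beta_i>0$ for the VOT, and let $\delta_{ai}$ equal 1 if the path uses link $a$ and 0 otherwise. Let $\rho>1$ bound the ratio of the VOTs of any two classes that share a link. Put

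$$v_a=\sum_i\delta_{ai}f_i,\qquad B_a=\sum_i\delta_{ai}\beta_if_i,\qquad C(f)=\sum_aB_a\,t_a(v_a),$$

so that $C$ is the money value of all travel time. Travel time functions are *admissible*: positive, nondecreasing, convex, $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$. Under common money tolls $\tau$, the generalised costs are

$$c_i=\sum_a\delta_{ai}\bigl(\beta_it_a(v_a)+\tau_a\bigr). \tag{2}$$

Demand is described by a consumer surplus $S(c)$. This is a sum over classes of convex $C^2$ functions of each class's own path costs, defined for $c>0$. The path demands are $D(c)=-\nabla S(c)$, and are assumed positive. A *user equilibrium* (UE) is a flow with $f=D(c)$, where $c$ is given by (2). User benefit and economic benefit are

$$U(f)=\inf_{c>0}\{S(c)+c\cdot f\},\qquad EB(f)=U(f)-C(f).$$

By convexity of $S$, we have $U(D(c))=S(c)+c\cdot D(c)$. With one path for each OD pair, $U$ is the usual sum of integrals of inverse demand in money units, up to a constant. Maximising $EB$ is then problem (8) of Clark *et al.* (2009).

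A flow is *first best* if it maximises $EB$ over $f\ge0$. The *first best welfare gain* is this maximum less the value of $EB$ at the untolled UE.

### 2.1. Marginal Cost Tolls

The standard toll on link $a$ is $\tau_a=B_at_a'(v_a)$. Under these tolls, (2) reads $c=\nabla C(f)$. We therefore call $f$ a *marginal cost equilibrium* (MCE) if $f=D(\nabla C(f))$.

**Lemma 1.** *A first best flow exists, and every first best flow is an MCE. For any fixed nonnegative tolls there is at most one UE.*

*Proof.* The function $U$ is concave and upper semicontinuous. If $\bar c>0$ is the vector of free flow costs, then $C(f)\ge\bar c\cdot f$, and so $EB(f)\le S(\bar c/2)-\bar c\cdot f/2$. Hence a maximiser $f$ exists.

Put $c=\nabla C(f)>0$. Optimality of $f$ and concavity of $U$ give $U(f')-U(f)\le c\cdot(f'-f)$ for all $f'\ge0$. Taking $f'=D(c)$, we obtain

$$S(c)+c\cdot f\le U(f)\le S(c')+c'\cdot f\qquad\text{for all }c'>0.$$

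The right side is therefore minimised at $c'=c$, which gives $f=D(c)$.

Now take two equilibria under the same tolls. Convexity of $S$ gives $\sum_i(f_i-f_i')(c_i-c_i')\le0$ within each class. Dividing by the class VOT and adding over classes gives $\sum_a(v_a-v_a')(t_a(v_a)-t_a(v_a'))\le0$. So the travel times agree, and hence so do the costs and the flows. □

In particular, the standard tolls of a first best flow support that flow and no other. What remains is whether an MCE must be first best.

### 2.2. The Critical Elasticity

We say that demand has *elasticity at most $\varepsilon$* if, for all $c>0$, every eigenvalue of the matrix $(-\partial\ln D_i/\partial\ln c_j)$ is at most $\varepsilon$. That matrix is similar to $W\,\nabla^2S\,W$ with $W=\operatorname{diag}(\sqrt{c_i/D_i})$, so the condition is

$$\nabla^2S(c)\preceq\varepsilon\operatorname{diag}(D_i/c_i). \tag{3}$$

With one path for each OD pair, (3) bounds the magnitude of the ordinary demand elasticities.

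For route choice with a constant elasticity of substitution (CES) $\sigma>1$, the path demands of a class on an OD pair are

$$D_p=q(P)\,(c_p/P)^{-\sigma},\qquad P=\Bigl(\sum_pc_p^{1-\sigma}\Bigr)^{1/(1-\sigma)}.$$

The eigenvalues are then $\sigma$ and the magnitude of the elasticity of $q$. Deterministic route choice is the limit $\sigma\to\infty$.

Consider now one link with travel time $t$, carrying flow $x$ with VOT $\rho$ and flow $y$ with VOT 1. Its cost is $F(x,y)=(\rho x+y)\,t(x+y)$. Define

$$M_\varepsilon(x,y)=\nabla^2F+\frac1\varepsilon\operatorname{diag}\Bigl(\frac{F_x}{x},\frac{F_y}{y}\Bigr). \tag{4}$$

The *critical elasticity* $\varepsilon^*(t,\rho)$ is the supremum of the $\varepsilon>0$ for which $M_\varepsilon(x,y)$ is positive semidefinite for all $x,y>0$. We use the same definition when $t$ is only nonnegative.

Since $M_\varepsilon$ decreases with $\varepsilon$, it is positive semidefinite everywhere exactly when $\varepsilon\le\varepsilon^*$. Rescaling flow or time does not change $\varepsilon^*$. Clark *et al.* showed that $\det\nabla^2F=-(\rho-1)^2t'^2$, so $\varepsilon^*$ is finite unless $t$ is constant. The following values are derived in the appendix.

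**Proposition 1.**

1. *If $t=t_0+\alpha v^n$ with $t_0\ge0$, $\alpha>0$ and $n\ge1$, then $\varepsilon^*=\varepsilon_n(\rho)$, as given in (1).*
2. *If $t$ is a polynomial with nonnegative coefficients, then $\varepsilon^*\ge\varepsilon_1(\rho)=\bigl((\sqrt\rho+1)/(\sqrt\rho-1)\bigr)^2$.*
3. *For every nonnegative, nondecreasing, convex $t$ as above, $\varepsilon^*\ge2\sqrt\rho/(\sqrt\rho-1)^2$.*

*The bounds in 2 and 3 are the best possible for their families.*

TABLE 1. Critical elasticities.

| Travel times | $\rho=2$ | $\rho=3$ | $\rho=5$ | $\rho=10$ |
|---|---|---|---|---|
| BPR, power 4 | 51.98 | 20.70 | 9.71 | 4.88 |
| Polynomials with nonnegative coefficients | 33.97 | 13.93 | 6.85 | 3.71 |
| All convex functions | 16.49 | 6.46 | 2.93 | 1.35 |

### 2.3. An Example

Take one link with $t(v)=v$ and $\rho=9$, so that $\varepsilon^*=4$. The free flow time is set to zero here to allow a direct solution. Let the inverse demands be $3(3x)^{-1/\varepsilon}$ and $y^{-1/\varepsilon}$. With $X=3x$, the cost is $X^2+\frac{10}3Xy+y^2$, and an MCE solves

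$$X^{-1/\varepsilon}=2X+\tfrac{10}3y,\qquad y^{-1/\varepsilon}=2y+\tfrac{10}3X.$$

The ratio $z=X/y$ determines the solution and satisfies $z^{1/\varepsilon}=(3+5z)/(5+3z)$. In logarithmic coordinates the slope of the right side has a single peak, equal to $1/4$, at $z=1$. There is thus one solution for $\varepsilon\le4$ and there are three for $\varepsilon>4$. Table 2 lists them for $\varepsilon=5$. The outer two are both first best, by symmetry in $X$ and $y$, although one toll is more than twice the other.

TABLE 2. Marginal cost equilibria for $\rho=9$ and $\varepsilon=5$.

| $x$ | $y$ | $v$ | $\tau$ | $EB$ |
|---|---|---|---|---|
| 0.153 | 0.074 | 0.228 | 1.455 | 0.4968 |
| 0.083 | 0.248 | 0.330 | 0.991 | 0.4914 |
| 0.025 | 0.460 | 0.485 | 0.683 | 0.4968 |

## 3. Uniqueness Below the Critical Elasticity

### 3.1. First Best Tolls in a General Network

Define

$$\varphi_\varepsilon(r)=\int_1^rz^{-1/\varepsilon}\,dz .$$

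For $r\ne1$ this is strictly increasing in $\varepsilon$ and less than $r-1$. We use $\psi_i=\varphi_\varepsilon(f_i)$ as new variables. Their range is a product of intervals. For fixed $f_i$, the quantity $\varphi_\varepsilon(f_i'/f_i)$ is an affine function of $\varphi_\varepsilon(f_i')$.

The transformation makes benefit less concave and cost more convex. We first show that bounded elasticity leaves enough concavity in the benefit.

**Lemma 2.** *Suppose that demand has elasticity at most $\varepsilon$. If $f=D(c)$, then for every $f'>0$,*

$$U(f')\le U(f)+\sum_ic_if_i\,\varphi_\varepsilon(f_i'/f_i). \tag{5}$$

*Moreover, $U$ is concave in $\psi$.*

*Proof.* Put $\chi(z)=\int_1^zu^{-\varepsilon}du$. In the variables $\chi(c_i)$, the Hessian of $S$ is

$$\operatorname{diag}(c_i^\varepsilon)\,\bigl[\nabla^2S-\varepsilon\operatorname{diag}(D_i/c_i)\bigr]\,\operatorname{diag}(c_i^\varepsilon),$$

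which is negative semidefinite by (3). So $S$ lies below its tangent plane in these variables:

$$S(c')\le S(c)-\sum_ic_if_i\,\chi(c_i'/c_i).$$

Let $r_i=f_i'/f_i$ and choose $c_i'=c_ir_i^{-1/\varepsilon}$. Then

$$U(f')\le S(c')+c'\cdot f'\le S(c)+\sum_ic_if_i\bigl[r_i^{1-1/\varepsilon}-\chi(r_i^{-1/\varepsilon})\bigr].$$

The bracket equals 1 at $r_i=1$ and has derivative $r_i^{-1/\varepsilon}$, so it is $1+\varphi_\varepsilon(r_i)$. This proves (5).

The right side of (5) is at most $S(c)+c\cdot f'$, because $\varphi_\varepsilon(r)\le r-1$. Its infimum over $c$ is therefore exactly $U(f')$. Hence $U$ is an infimum of functions that are affine in $\psi$. □

The critical elasticity was defined using one link and two classes. The next lemma shows that this case controls every network.

**Lemma 3.** *Suppose that $\varepsilon\le\varepsilon^*(t_a,\rho)$ for every link. Then $C$ is convex in $\psi$, and for all $f,f'>0$,*

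$$C(f')\ge C(f)+\sum_i\partial_iC(f)\,f_i\,\varphi_\varepsilon(f_i'/f_i). \tag{6}$$

*This also holds for travel time functions that are only nonnegative.*

*Proof.* In the variables $\psi$, the Hessian of $C$ is

$$\operatorname{diag}(f_i^{1/\varepsilon})\,\bigl[\nabla^2C+\varepsilon^{-1}\operatorname{diag}(\partial_iC/f_i)\bigr]\,\operatorname{diag}(f_i^{1/\varepsilon}).$$

The bracketed matrix is a sum of one term for each link. The quadratic form of one such term, evaluated at the vector $(f_iu_i)$, is

$$H=2t'\Bigl(\sum\beta_if_iu_i\Bigr)\Bigl(\sum f_iu_i\Bigr)+Bt''\Bigl(\sum f_iu_i\Bigr)^2+\frac1\varepsilon\sum f_i(\beta_it+Bt')u_i^2, \tag{7}$$

where the sums run over the $i$ that use the link. We must show that $H\ge0$. After a change of money unit, $1\le\beta_i\le\rho$ on this link.

Write $\beta_i=\pi_i\rho+(1-\pi_i)$. Split the flow $f_i$ into a part $\pi_if_i$ with VOT $\rho$ and a part $(1-\pi_i)f_i$ with VOT 1, and give both parts the same $u_i$. This changes neither $v$, nor $B$, nor any sum in (7).

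Next, within each of the two resulting classes, replace $u_i$ by its flow-weighted mean. The first two terms of (7) are unchanged, and the third does not increase, by Jensen's inequality.

If only one class has positive flow, all three terms are now nonnegative. Otherwise the result is a value of the quadratic form of $M_\varepsilon(x,y)$, which is nonnegative by assumption. Thus $C$ is convex in $\psi$, and (6) is its tangent inequality. □

These two inequalities give the first main result.

**Theorem 1.** *Consider any network with admissible travel times, any number of classes, and demand with elasticity at most $\varepsilon$. Let $\varepsilon^*=\min_a\varepsilon^*(t_a,\rho)$.*

1. *If $\varepsilon\le\varepsilon^*$, then $EB$ is concave in $\psi$ and every MCE is first best.*
2. *If $\varepsilon<\varepsilon^*$, there is exactly one MCE. In particular, the first best path flows, the class link flows and the standard first best tolls are unique.*

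*Proof.* Concavity follows from Lemmas 2 and 3. Let $f$ be an MCE, so that $f=D(c)$ with $c=\nabla C(f)$. Take any finite $\varepsilon'$ with $\varepsilon\le\varepsilon'\le\varepsilon^*$. Apply (5) with $\varepsilon$ and (6) with $\varepsilon'$. For every $f'>0$ this gives

$$EB(f')-EB(f)\le\sum_ic_if_i\bigl[\varphi_\varepsilon(f_i'/f_i)-\varphi_{\varepsilon'}(f_i'/f_i)\bigr]\le0.$$

By Lemma 1 there is a positive first best flow, so $f$ is first best.

If $\varepsilon<\varepsilon^*$, we can take $\varepsilon'>\varepsilon$, and the last inequality is then strict for $f'\ne f$. So there is at most one MCE, and Lemma 1 supplies one. □

Under the conditions of Theorem 1, any iteration that converges to an MCE has found the benchmark. Convex optimisation methods also apply. Suppose that $EB$ is finite on a known positive box containing the optimum, and that it can be evaluated together with its gradient. The ellipsoid method, applied in $\psi$, then reduces the error to a fraction $\eta$ of the range of $EB$ on the box in $O(|I|^2\log(1/\eta))$ evaluations (Nemirovski and Yudin, 1983).

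Since $\varepsilon_1(\rho)>1$, elasticity at most one guarantees uniqueness for polynomial travel times with nonnegative coefficients, however widely the VOTs differ. The two link example of Clark *et al.* has affine travel times, $\rho=2$, and demand elasticities 0.2 and 0.35. Its second local optimum is due entirely to deterministic route choice. With CES route choice and any $\sigma<33.9$, it has a single MCE.

Some restriction on route choice is unavoidable. Take two identical congested parallel links, two travelling classes and deterministic choice. An even split of each class is never optimal, because $\nabla^2F$ is indefinite. The mirror image of an optimum is therefore a second optimum, however inelastic the total demand.

The proofs apply equally to arbitrary $\delta_{ai}\ge0$, with $\delta_{ai}f_i$ in place of $f_i$ in (7). They therefore cover fixed route shares. They also cover vehicles with different passenger car equivalents, if VOTs and tolls are measured per car equivalent.

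### 3.2. Logit Route Choice

Under logit route choice the elasticity grows with cost, so (3) does not hold globally. Instead,

$$\nabla^2S(c)\preceq\operatorname{diag}(\theta_iD_i)\qquad\text{for all }c\in\mathbb R^I, \tag{8}$$

where $\theta_i$ is the dispersion parameter per unit of money. To see this, let $\pi$ be the vector of logit shares on an OD pair, and let total demand $q$ be a nonincreasing function of the logsum cost. Then $\nabla^2S=\theta\operatorname{diag}(D)-(\theta q+q')\pi\pi^{\mathsf T}$ on that OD pair. So (8) holds whenever $-q'\le\theta q$, and in particular under fixed demand.

For such models we obtain a test that uses only the computed solution. Define the *congestion cost* of $i$ as its delay, valued in money, plus its toll:

$$\hat c_i=\sum_a\delta_{ai}\bigl[\beta_i(t_a(v_a)-t_a(0))+\tau_a\bigr].$$

**Proposition 2.** *Suppose that $S$ is convex and $C^2$ on $\mathbb R^I$ and satisfies (8) with all $\theta_i>0$. Let $1<\varepsilon\le\varepsilon^*(t_a-t_a(0),\rho)$ for every link. If an MCE $f$ satisfies $\theta_i\hat c_i\le\varepsilon-1$ for all $i$, then it is the only first best flow.*

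*Proof.* Let $c=\nabla C(f)$. By (8), and the Hessian calculation of Lemma 2, $S$ is concave in the variables $e^{-\theta_ic_i}$. Hence

$$S(c'')\le S(c)+\sum_i\frac{f_i}{\theta_i}\bigl(e^{-\theta_i(c_i''-c_i)}-1\bigr).$$

Let $f'$ be first best and put $r_i=f_i'/f_i$. Since $f'$ is a value of $D$ and $S$ is convex, $U(f')\le S(c'')+c''\cdot f'$ for all $c''\in\mathbb R^I$. The choice $c_i''=c_i-\theta_i^{-1}\ln r_i$ gives

$$U(f')-U(f)\le\sum_if_i\bigl[c_i(r_i-1)-\theta_i^{-1}(r_i\ln r_i-r_i+1)\bigr].$$

The free flow part of $C$ is linear, and the remainder has gradient $\hat c$. Applying Lemma 3 to the remainder,

$$C(f')-C(f)\ge\sum_if_i\bigl[c_i(r_i-1)-\hat c_i\bigl(r_i-1-\varphi_\varepsilon(r_i)\bigr)\bigr].$$

Subtract, and use $\hat c_i\le(\varepsilon-1)/\theta_i$ and $\varphi_\varepsilon(r)=\frac{\varepsilon}{\varepsilon-1}(r^{1-1/\varepsilon}-1)$. With $z_i=(\ln r_i)/\varepsilon$, the result is

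$$EB(f')-EB(f)\le\sum_i\frac{\varepsilon f_ir_i}{\theta_i}\bigl(1-e^{-z_i}-z_i\bigr).$$

This is negative unless $f'=f$. □

The constant is within one of the best possible. Take $\varepsilon>\varepsilon^*(t-t(0),\rho)$, and a point at which the corresponding $M_\varepsilon$ is indefinite. On a single link, choose exponential demands that make this point an MCE with $\theta_i\hat c_i=\varepsilon$. The Hessian of $EB$ there is $-M_\varepsilon$, so this MCE is not first best.

## 4. Non-Uniqueness and Hardness Above the Critical Elasticity

Throughout this section, fix an admissible $t$ and a finite $\varepsilon>\varepsilon^*(t,\rho)$. All networks have one path for each OD pair and two classes, with VOTs $\rho$ and 1. They therefore belong to the model of Clark *et al.* (2009).

### 4.1. Reduction to a Quadratic Problem

We use demand curves that have elasticity $\varepsilon$ near a chosen flow and become steep just outside that neighbourhood. For each $i$, choose a centre $f_i^0>0$, a scale $h_i>0$ and a real number $\ell_i$. For small $s>0$ write

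$$f_i=f_i^0+sh_i\xi_i,\qquad c_i^0=\partial_iC(f^0)+s\ell_i/h_i,$$

and take the inverse demand, in money units, to be

$$G_i(f_i)=c_i^0\,(f_i/f_i^0)^{-1/\varepsilon}\,m(\xi_i). \tag{9}$$

Here $m$ is smooth and nonincreasing. It equals a constant $\Lambda>1$ for $\xi\le-1-s$, equals 1 for $|\xi|\le1$, and equals $1/\Lambda$ for $\xi\ge1+s$. Each $G_i$ is a smooth decreasing bijection of $(0,\infty)$ with $-f_iG_i'/G_i\ge1/\varepsilon$. So demand has elasticity at most $\varepsilon$. We normalise $U(f^0)=0$, and put

$$Q(\xi)=\frac12\sum_{i,j}h_ih_j\,\partial_{ij}C(f^0)\,\xi_i\xi_j+\sum_i\Bigl(\frac{h_i^2\,\partial_iC(f^0)}{2\varepsilon f_i^0}\,\xi_i^2-\ell_i\xi_i\Bigr). \tag{10}$$

**Lemma 4.** *Consider a family of such networks whose travel time functions, centres and scales come from a fixed finite list. Suppose that the $|\ell_i|$, the numbers of links on a path and the numbers of paths on a link are bounded. There is a $\Lambda$ such that, for all small $s$, every first best flow has $|\xi_i|\le1+s$ for all $i$, and*

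$$\max EB=EB(f^0)-s^2\Bigl(\min_{[-1,1]^I}Q+o(1)\,|I|\Bigr). \tag{11}$$

*Here $o(1)\to0$ as $s\to0$, uniformly over the family. The same formula holds for the maximum over $|\xi_i|\le1+s$ when one coordinate is restricted, on both sides, to be nonnegative, nonpositive or zero.*

*Proof.* At a first best flow, $G_i(f_i)=\partial_iC(f)$ by Lemma 1. If $\xi_i\ge1+s$ then $G_i\le c_i^0/\Lambda$, which is below the free flow cost when $\Lambda$ is large. So $\xi_i<1+s$ for all $i$, and the marginal costs are then bounded independently of $\Lambda$ and of the network. If $\xi_i\le-1-s$ then $G_i\ge\Lambda c_i^0$, which exceeds this bound when $\Lambda$ is large.

Let $EB^0$ be the benefit obtained by putting $m\equiv1$ in (9). Then $EB\le EB^0$ everywhere, with equality when all $|\xi_i|\le1$. The function $EB^0$ is a sum of $O(|I|)$ terms, each involving a bounded number of variables. Taylor's theorem gives, uniformly for $|\xi_i|\le1+s$,

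$$EB^0(f)=EB(f^0)-s^2\bigl(Q(\xi)+o(1)|I|\bigr).$$

Finally, truncating $\xi$ to $[-1,1]^I$ preserves signs and changes $Q$ by $O(s)|I|$. The claims follow. □

Since $\varepsilon>\varepsilon^*$, there is a point $(x_0,y_0)$ at which $M=M_\varepsilon(x_0,y_0)$ is not positive semidefinite. Its diagonal entries are positive and $M_{12}\ge0$, so $M_{12}>\sqrt{M_{11}M_{22}}$. Also $t'(v_0)>0$ at $v_0=x_0+y_0$, since otherwise $\nabla^2F$ would be positive semidefinite there. Choose $h_1,h_2>0$ with $M_{11}/M_{12}<h_2/h_1<M_{12}/M_{22}$, and put

$$\alpha=M_{11}h_1^2,\qquad\kappa=M_{22}h_2^2,\qquad\mu=M_{12}h_1h_2>\max(\alpha,\kappa).$$

The quadratic form

$$q_0(\xi,\zeta)=\tfrac12(\alpha\xi^2+2\mu\xi\zeta+\kappa\zeta^2)=\tfrac12\bigl[\mu(\xi+\zeta)^2-(\mu-\alpha)\xi^2-(\mu-\kappa)\zeta^2\bigr] \tag{12}$$

has minimum $q_{\min}<0$ on $[-1,1]^2$, attained exactly at $\pm(1,-1)$. The link thus has two preferred states, each favouring one class.

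### 4.2. Multiple Optima and the Complexity of the Benchmark

We use one external result. There is a constant $\gamma_0>0$ such that it is NP-hard to estimate the maximum cut of a 3-regular graph on $N$ vertices to within $\gamma_0N$ (Berman and Karpinski, 1999).

**Theorem 2.** *Let $t$ be admissible and let $\varepsilon>\varepsilon^*(t,\rho)$. Consider networks with two classes of VOT $\rho$ and 1, one path for each OD pair, travel times of the form $\omega\,t(\lambda v)$ with $\omega,\lambda>0$, and smooth, strictly decreasing demands of elasticity at most $\varepsilon$.*

1. *There is a single link with two first best flows that differ in toll, in aggregate flow and in class demand. Hence $k$ disjoint links can have at least $2^k$ first best toll vectors.*
2. *There is a constant $\gamma>0$ such that it is NP-hard to compute the first best welfare gain within a factor $1+\gamma$. This holds even when all travel time and demand functions come from a fixed finite list.*

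*Proof of 1.* Take one link with travel time $t$, centres $x_0,y_0$ and scales $h_1,h_2$. Let $\ell_i$ equal $\ell$ for the high VOT class and zero for the other. Then $Q=q_0(\xi,\zeta)-\ell\xi$. Put $\ell_0=|q_{\min}|/2$.

For $|\ell|\le\ell_0$, let $V^+(\ell)$ and $V^-(\ell)$ be the maxima of $EB$ over $|\xi|,|\zeta|\le1+s$ subject to $\xi\ge0$ and to $\xi\le0$ respectively. Both are continuous in $\ell$, and the larger is the global maximum.

At $\ell=\ell_0$, the minimum of $Q$ is $q_{\min}-\ell_0$ on the half square $\xi\ge0$, and is at least $q_{\min}$ on the other half. For small $s$, Lemma 4 gives $V^+(\ell_0)>V^-(\ell_0)$. In the same way $V^+(-\ell_0)<V^-(-\ell_0)$. So $V^+(\ell)=V^-(\ell)$ for some $\ell$.

On each half square the minimum of $Q$ is at most $q_{\min}+\ell_0<0$, whereas $Q\ge0$ when $\xi=0$. For small $s$, neither maximum is therefore attained at $\xi=0$. We have one first best flow with $\xi>0$ and another with $\xi<0$.

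Their tolls differ by Lemma 1. Their aggregate flows also differ, since equal travel times and different tolls would move both demands strictly in the same direction.

*Proof of 2.* Given a 3-regular graph on $N$ vertices, build the following network, where $\omega>0$ is a small constant.

- For each vertex $j$ there is a link $o_j\to o_j'$ with travel time $t(v)$.
- For each edge $e$ there is a link $d_e\to d_e'$ with travel time $\omega\,t(\lambda v)$, where $\lambda=3v_0/(2x_0)$.
- Whenever $j$ is an end of $e$, there is a connector $o_j'\to d_e$ with travel time $\omega\,t(v)$.

The low VOT class travels from $o_j$ to $o_j'$, with centre $y_0$, scale $h_2$ and variable $\zeta_j$. For each of the three edges $e$ at $j$, the high VOT class travels from $o_j$ to $d_e'$, with centre $x_0/3$, scale $h_1/3$ and variable $\xi_{je}$. Each OD pair has exactly one path. Demands are given by (9) with all $\ell_i=0$.

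Split $\alpha=\alpha_1+\alpha_2$, where $\alpha_1=F_{xx}h_1^2$ and $\alpha_2=F_xh_1^2/(\varepsilon x_0)$. Let $\bar\xi_j$ be the mean of the three variables $\xi_{je}$. Then (10) becomes $Q=\sum_jq_j+\omega R$, where

$$q_j=\tfrac12\Bigl[\alpha_1\bar\xi_j^{\,2}+\frac{\alpha_2}3\sum_{e\ni j}\xi_{je}^2+2\mu\bar\xi_j\zeta_j+\kappa\zeta_j^2\Bigr],$$

$$R=J\sum_{e=\{j,j'\}}(\xi_{je}+\xi_{j'e})^2+J'\sum_j\sum_{e\ni j}\xi_{je}^2 .$$

The constants $J$ and $J'$ depend neither on $\omega$ nor on the graph. The first comes from the curvature of the cost of an edge link. It is positive because the argument of $t$ on that link is $v_0$ at the centre, and $t'(v_0)>0$. The second collects the curvature of the connector costs, and the contributions of edge links and connectors to $\partial_iC(f^0)$ in (10).

We have $q_j\ge q_0(\bar\xi_j,\zeta_j)$, with equality when the three $\xi_{je}$ agree. By (12), $q_j$ has minimum $q_{\min}$ on $[-1,1]^4$, attained exactly at the two corners where all $\xi_{je}=-\zeta_j=\pm1$. A choice of corner at every vertex defines a cut of the graph. If $K$ edges are cut, then

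$$R=(6J+3J')N-4JK.$$

We now show that other points do little better. There is a constant $L$, depending only on $J$ and $J'$, such that moving the variables of one vertex by $\Delta$ in the maximum norm changes $R$ by at most $L\Delta$. Choose $\eta>0$ with $(L+1)\eta\le2J\gamma_0$. By compactness we can fix $\omega>0$ so that $q_j-q_{\min}\ge2\omega L$ at all points at distance at least $\eta$ from both corners.

Move the variables of each vertex to the nearer corner. A move of length at least $\eta$ does not increase $Q$, since its length is at most 2. Any other move increases $Q$ by at most $\omega L\eta$. If $K^*$ is the maximum cut, it follows that

$$\Bigl|\min Q-\bigl[Nq_{\min}+\omega(6J+3J')N-4\omega JK^*\bigr]\Bigr|\le\omega L\eta N.$$

Fix $s$ so that the term $o(1)|I|$ in (11) is at most $\omega\eta N$ in magnitude. All functions in the construction are now fixed, independently of the graph.

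The value $EB(f^0)$ is a constant multiple of $N$. So is the benefit at the untolled UE. To see this, let $G_H$ and $G_L$ be the two inverse demands, and give every high VOT path the flow $x$ and every low VOT path the flow $y$. The UE conditions become

$$G_H(x)=\rho\bigl[t(3x+y)+\omega t(x)+\omega t(2\lambda x)\bigr],\qquad G_L(y)=t(3x+y).$$

For each $x$ the second equation has a unique solution $y$, which is continuous and nonincreasing in $x$. Since $G_H$ decreases from $\infty$ to 0, the first equation then has a solution. This solution does not depend on the graph, and by Lemma 1 it is the only UE.

The first best welfare gain $\Gamma$ therefore satisfies

$$\bigl|\Gamma-bN-4J\omega s^2K^*\bigr|\le2J\gamma_0\,\omega s^2N$$

for a constant $b$. In particular $0\le\Gamma\le b'N$ for a constant $b'>0$. Choose $\gamma$ with $\gamma b'\le J\gamma_0\omega s^2$. An estimate of $\Gamma$ within a factor $1+\gamma$ then determines $K^*$ to within $\frac34\gamma_0N$. The remaining margin allows the fixed constants to be replaced by rational approximations. □

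Part 1 also corrects Table 1 of Clark *et al.* (2009), which states that aggregate link flows and class demands at the MSO are unique. Without a further assumption, such as that of Theorem 1, neither need be.

## 5. Conclusions and Further Work

The money cost of travel is nonconvex whenever two classes with different VOTs share a congested link, but this alone does not make the first best benchmark ambiguous. For smooth demand with elasticity bounded below a critical value, marginal cost pricing has one solution on every network, and that solution maximises a concave function of transformed flows. For any bound above the critical value, there are networks with exponentially many first best toll vectors, and the welfare gain admits no polynomial time approximation scheme unless P = NP. The critical value is determined by a $2\times2$ matrix on a single link.

For moderate differences in VOT, the values in Table 1 are far above the demand elasticities used by Clark *et al.* The concern in applications is therefore substitution between routes. With CES route choice it is enough to compare $\sigma$ and the demand elasticities with the threshold. With logit route choice, Proposition 2 can be checked after the calculation.

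Three questions remain. The threshold is a worst case over the mixture of classes on a link, and sharper tests may be available for a known distribution of VOT. The logit test leaves a gap of one between its sufficient and necessary constants. Finally, Theorem 1 shows that a convergent toll iteration reaches the right answer, but it does not identify which of the iterations used in practice converge.

## Appendix: Values of the Critical Elasticity

This appendix proves Proposition 1.

**BPR functions.** First let $t=v^n$, and put

$$E=\operatorname{diag}(1/F_x,1/F_y)\,\nabla^2F\,\operatorname{diag}(x,y).$$

This matrix is similar to $W\,\nabla^2F\,W$ with $W=\operatorname{diag}(\sqrt{x/F_x},\sqrt{y/F_y})$. So $M_\varepsilon\succeq0$ exactly when both eigenvalues of $E$ are at least $-1/\varepsilon$.

The functions $F_x$ and $F_y$ are homogeneous of degree $n$, so each row of $E$ sums to $n$. One eigenvalue is therefore $n$, and the other is $E_{11}-E_{21}=\partial\ln(F_x/F_y)/\partial\ln x$. With $z=x/y$,

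$$\frac{F_x}{F_y}=\frac{az+b}{cz+d},\qquad a=(n+1)\rho,\quad b=\rho+n,\quad c=n\rho+1,\quad d=n+1.$$

Put $X=\sqrt{bc}$ and $Y=\sqrt{ad}$, so that $X^2-Y^2=n(\rho-1)^2>0$. By the inequality of arithmetic and geometric means, the second eigenvalue satisfies

$$-\frac{X^2-Y^2}{acz+bd/z+X^2+Y^2}\ \ge\ -\frac{X-Y}{X+Y}, \tag{A-1}$$

with equality at $z=\sqrt{bd/(ac)}$. Hence $\varepsilon^*=(X+Y)/(X-Y)$, which is (1).

The matrix $M_\varepsilon$ is linear in $t$. A constant $t_0$ adds the positive semidefinite matrix $\varepsilon^{-1}t_0\operatorname{diag}(\rho/x,1/y)$. Along the ray on which (A-1) is an equality, this addition has order $1/v$, while the rest of $M_\varepsilon$ is homogeneous of degree $n-1\ge0$. Letting $v\to\infty$ shows that $t_0$ does not change the threshold.

**Polynomials.** We have

$$\frac{X^2}{Y^2}=1+\frac{n}{(n+1)^2}\,\frac{(\rho-1)^2}{\rho},$$

which is largest at $n=1$. So $\varepsilon_n\ge\varepsilon_1$, and the bound follows from linearity of $M_\varepsilon$ in $t$. Affine functions attain it.

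**Convex functions.** Use (7) with the two classes of VOT $\rho$ and 1. Write $\mathbb E$ for the flow-weighted mean, and put $w=\beta/\mathbb E\beta$. Dropping the nonnegative terms in $t$ and $t''$ gives

$$H\ge Bvt'\bigl[\,2\,\mathbb E(wu)\,\mathbb E(u)+\varepsilon^{-1}\mathbb E(u^2)\bigr]. \tag{A-2}$$

Relative to $\mathbb E(u^2)$, the form $2\,\mathbb E(wu)\,\mathbb E(u)$ has eigenvalues $1\pm\sqrt{\mathbb E w^2}$. As in the Kantorovich inequality,

$$\mathbb E\beta^2=(\rho+1)\,\mathbb E\beta-\rho\le\frac{(\rho+1)^2}{4\rho}\,(\mathbb E\beta)^2,$$

with equality when $\mathbb E\beta=2\rho/(\rho+1)$. The bracket in (A-2) is therefore nonnegative for all mixtures and all $u$ exactly when

$$\frac1\varepsilon\ge\frac{\rho+1}{2\sqrt\rho}-1=\frac{(\sqrt\rho-1)^2}{2\sqrt\rho}.$$

This proves the bound. For sharpness, take an admissible $t$ that is affine with slope 1 near $v=1$ and has $t(1)$ arbitrarily small. At $v=1$ the terms dropped in (A-2) are then arbitrarily small, so no larger constant holds for the whole family. □
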